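\documentclass[11pt,leqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{rems}[equation]{Remarks}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TA}{\mathscr{T}_{\!A}}
\newcommand{\FA}{\mathscr{F}_{\!A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\detq}{\det\nolimits_q}

\begin{document}

\title{Edgeworth Expansions for Linear Rank Statistics\\ at Stretched Exponential Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear rank statistics are studied under the null hypothesis for score functions whose analytic continuation has a branch point or an isolated singularity. Normal, Klotz and log-rank scores are of this kind, and two-sample statistics are included. Edgeworth expansions of every order are shown to hold locally, on all intervals of length at least $\exp(-c\sqrt n/\log n)$. The exponent $1/2$ is optimal: after an entire function is added to the score function, central intervals of length $\exp(-\sqrt n\log n)$ can have probability zero. For the distribution function, a suitably truncated Edgeworth series has error at most $\exp(-cn^{1/3})$; the remainder known so far was $n^{-3/2+\epsilon}$. The proof shows that a lattice attached to the scores has no dense sublattice and then applies the reverse Minkowski theorem.
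\end{abstract}

\section{Introduction}\label{sec1}

Consider a real $n\times n$ matrix $A=(a_{ij})$ and a uniformly distributed permutation $\pi$ of $\{1,\dots,n\}$. Suppose that $T_A=\sum_i a_{i\pi(i)}$ has variance $\sigma_A^2>0$. With a dot indicating an average, put
\[
\hat a_{ij}=(a_{ij}-a_{i\cdot}-a_{\cdot j}+a_{\cdot\cdot})/\sigma_A,\qquad M_A=\max_{i,j}|\hat a_{ij}|,
\]
so that $\sum_{i,j}\hat a_{ij}^2=n-1$. The standardized linear rank statistic is
\[
\TA=(T_A-ET_A)/\sigma_A=\sum_i\hat a_{i\pi(i)} .
\]
We write $\FA$ for its distribution function and $\varphi_A$ for its characteristic function. The case of most interest in statistics is $a_{ij}=b_id_j$, with regression constants $b_i$ and scores $d_j$ generated by a function $J$ on $(0,1)$.

The central limit theorem for $\TA$ is due to \citet{Hoe} and its Berry--Esseen bound to \citet{Bol}. Edgeworth expansions were obtained by \citet{BvZ} and \citet{Rob} for two samples, by \citet{Does} for $a_{ij}=b_id_j$, and by \citet{Sch89,Sch25} for general matrices. Schneller's general theorems assume bounds on differences of distribution functions. For $a_{ij}=b_id_j$ he verifies these bounds and obtains a second order expansion whose remainder is at best $O(n^{-3/2+\epsilon})$. The verification uses an estimate of \citet{vZ} for $\varphi_A(t)$, which is valid for $c_1\log n\le|t|\le c_2n^{3/2}$.

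Under van Zwet's conditions this range cannot be enlarged, because the distribution function of the Wilcoxon statistic has jumps of order $n^{-3/2}$. But there is no visible lattice structure in normal scores, for example. This raises the question of how far such a discrete statistic really follows its Edgeworth series. The recent anticoncentration bounds of \citet{Do} and \citet{HPZ} work at scales that are powers of $n$. For the particular weights $1/j$, \citet{BMS} showed by arithmetic means that signed sums approximate a given number within $\exp(-c\log^2n)$.

We answer the question for a class of score functions which contains the normal, Klotz and log-rank scores. The only structural assumption is that Cauchy's integral theorem fails somewhere for the analytic continuation of $J$. Under moment conditions, $\TA$ then behaves as if it had a density with an Edgeworth expansion of every order, down to intervals of length
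\begin{equation}\label{scale}
\exp\bigl(-n^{1/2+o(1)}\bigr),
\end{equation}
and the exponent $1/2$ cannot be improved in this class (Theorems \ref{thC} and \ref{thD}). Moreover, about $n^{1/3}$ terms of the series approximate $\FA$ within $\exp(-cn^{1/3})$. Both results come from Theorem \ref{thA}, which carries van Zwet's estimate, in integrated form, from $|t|\le cn^{3/2}$ to $|t|\le\exp(c\sqrt n/\log n)$.

The statements are collected in Section \ref{sec2}. By an inequality of \citet{Roos}, $|\varphi_A(t)|$ can be large only if a corresponding multiple of the score vector is close to an integer vector, up to an additive constant. We do not exclude such frequencies one at a time. Instead we regard the integer vectors as short vectors of a lattice, and we count them by the reverse Minkowski theorem of \citet{RSD}. This requires a lower bound for the determinants of all sublattices, which is the main step (Section \ref{sec4}). Its proof shows that the vectors of a dense sublattice would satisfy a common short recurrence with coefficients $0,\pm1$. The model for this is the Hankel determinant proof of Pisot's theorem [see \citet{Sal}, Chapter I]. The singularity of $J$ rules out such a recurrence; this is shown in Section \ref{sec3}, starting from a theorem of \citet{BE}. Sections \ref{sec5}--\ref{sec8} contain the proofs of the four theorems.

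\section{The results}\label{sec2}

Let $\|\cdot\|$ be the supremum norm on $\R$ and $|I|$ the length of an interval $I$. If $\kappa_r$ denotes the $r$th cumulant of $\TA$, the polynomials $P_\nu$ are given by the formal identity
\begin{equation}\label{Pnu}
\exp\Bigl(\sum_{r\ge3}\frac{\kappa_r}{r!}\,u^rz^{r-2}\Bigr)=\sum_{\nu\ge0}P_\nu(u)z^\nu .
\end{equation}
The Edgeworth expansion $e_{m,A}$ of order $m\ge0$ is the function which vanishes at $-\infty$ and whose derivative has the Fourier transform
\[
\hat e_{m,A}(t)=e^{-t^2/2}\sum_{\nu=0}^mP_\nu(\ii t).
\]
Thus $e_{0,A}=\Phi$ and $e_{1,A}(x)=\Phi(x)-\frac16\kappa_3(x^2-1)\Phi'(x)$, where $\Phi$ is the standard normal distribution function.

Fix $u_0\in(0,1)$, $0<\rho\le\min\{u_0,1-u_0\}$, $B\ge1$, an integer $p\ge0$, and a piecewise smooth path $\gamma:[0,1]\to\mathbb C$ with $\gamma(0)=\gamma(1)=u_0$. Let $\mathscr G$ be the class of functions $g$ which are holomorphic in $|z-u_0|<\rho$, are real for real $z$, and have the following two properties. First, $g=g_0$ has an analytic continuation $(g_r)_{0\le r\le1}$ along $\gamma$ in which each $g_r$ is holomorphic and bounded by $B$ on $|z-\gamma(r)|<\rho$. Second, this continuation satisfies
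\begin{equation}\label{period}
\Bigl|\int_\gamma(z-u_0)^pg(z)\,dz\Bigr|\ge1/B .
\end{equation}
Put $I_0=[u_0-\rho/10,u_0+\rho/10]$ and fix $0<\alpha\le1$. Our condition on the matrix is:
\begin{equation}\label{condA}
\begin{array}{c}
\text{for at least $\alpha n^2$ pairs $(i,k)$ there is a function $g=g^{ik}\in\mathscr G$ with}\\[1ex]
\bigl|\sqrt n\,(\hat a_{ij}-\hat a_{kj})-g\bigl(\tfrac{j}{n+1}\bigr)\bigr|\le e^{-\sqrt n}\quad\text{whenever }\tfrac j{n+1}\in I_0 .
\end{array}
\end{equation}
In the next two theorems all constants are positive and depend only on $u_0,\rho,B,p,\gamma$ and $\alpha$.

\begin{theorem}\label{thA}
There are constants $c_1,c,C,n_0$ such that (\ref{condA}) implies
\begin{equation}\label{four}
\int_{t_0\le|t|\le e^K}|\varphi_A(t)|\,dt\le C\bigl(e^{-ct_0^2}+e^{-cn/K^2}\bigr)
\end{equation}
for all $n\ge n_0$, $t_0\ge0$ and $1\le K\le c_1\sqrt n/\log n$.
\end{theorem}

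This leads to expansions whose constants do not depend on the order.

\begin{theorem}\label{thB}
There are constants $C_1,c,C,n_0$ with the following property. Assume (\ref{condA}) and $n\ge n_0$, and let $m\ge0$ be such that
\[
\varepsilon_m=\bigl(C_1\sqrt{m+1}\,M_A\bigr)^{m+1}\le1 .
\]
Then for every bounded interval $I$ and $1\le K\le c_1\sqrt n/\log n$,
\begin{equation}\label{loc}
\Bigl|P(\TA\in I)-\int_Ie_{m,A}'\,dx\Bigr|\le C|I|\bigl(\varepsilon_m+e^{-cn/K^2}\bigr)+Ce^{-K}.
\end{equation}
Moreover,
\begin{equation}\label{glob}
\|\FA-e_{m,A}\|\le C\bigl(\varepsilon_m+e^{-cn^{1/3}}\bigr).
\end{equation}
\end{theorem}

We turn to $a_{ij}=b_id_j$. Let $J:(0,1)\to\R$ be integrable, and let $d_j$ be either the approximate scores $J(j/(n+1))$ or the exact scores $EJ(U_{j:n})$, where $U_{1:n}\le\dots\le U_{n:n}$ are uniform order statistics. We assume:
\begin{equation}\label{condJ}
\begin{array}{c}
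\text{$J$ is analytic near some $u_0\in(0,1)$ and can be continued along a closed}\\[0.5ex]
\text{path $\gamma$ from $u_0$ with $\int_\gamma(z-u_0)^pJ(z)\,dz\ne0$ for some integer $p\ge0$.}
\end{array}
\end{equation}
Rescaling the $b_i$ by a positive factor does not change $\TA$. After such a rescaling we also assume that, for a constant $D$,
\begin{equation}\label{condb}
\sum_i(b_i-\bar b)^2=n,\qquad\sum_i|b_i-\bar b|\ge n/D,\qquad\sum_jd_j^2\le Dn ,
\end{equation}
where a bar denotes the arithmetic mean.

\begin{theorem}\label{thC}
Assume (\ref{condJ}) and (\ref{condb}). Then (\ref{condA}) holds for $n\ge n_0$. Its parameters, the number $n_0$ and the positive constants $c_2,c_3,c_4$ below depend only on $J$ and $D$.

(a) Let $m\ge0$ be fixed and suppose that $\sum_i|b_i-\bar b|^{2m+8}+\sum_j|d_j|^{2m+8}\le D'n$. Then for $n$ large,
\begin{equation}\label{locC}
\Bigl|P(\TA\in I)-\int_Ie_{m,A}'\,dx\Bigr|\le C|I|\,n^{-(m+1)/2}
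\quad\text{whenever }|I|\ge\exp\Bigl(-\frac{c_2\sqrt n}{\log n}\Bigr),
\end{equation}
and $\|\FA-e_{m,A}\|\le Cn^{-(m+1)/2}$. Here $C$ and the lower bound on $n$ depend only on $J,D,D'$ and $m$.

(b) If $n\ge n_0$, $M_A\le n^{-1/6}$ and $m=\lfloor c_3n^{1/3}\rfloor$, then
\begin{equation}\label{globC}
\|\FA-e_{m,A}\|\le\exp(-c_4n^{1/3}).
\end{equation}
\end{theorem}

Adding an entire function to $J$ affects neither (\ref{condJ}) nor the boundedness of the moments of the scores. The last theorem therefore shows that the scale in (\ref{locC}) is the right one, up to logarithms in the exponent, whatever the singularities of $J$ are.

\begin{theorem}\label{thD}
Let $J_0$ satisfy (\ref{condJ}) and $\sum_jJ_0(j/(n+1))^2=O(n)$. There is an entire function $f$, real on $\R$, such that the following holds for infinitely many $n$. If $d_j$ are the approximate scores of $J_0+f$ and the $b_i\in\{0,1\}$ are not all equal, then
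\[
P(\TA\in I)=0\quad\text{for some interval $I\subset[-1,1]$ with }|I|=\exp(-\sqrt n\log n).
\]
\end{theorem}

\begin{rems}\label{rem}
(a) Condition (\ref{condJ}) holds if the continuation of $J$ reaches a pole or an isolated essential singularity. Indeed, let $\gamma$ run towards that point, encircle it and return; a suitable polynomial factor then picks out a nonzero Laurent coefficient.

It also holds if $J$ is multivalued, that is, if continuation along a closed path leads to a germ $J_1\ne J$. Moving the base point from $u_0$ to a nearby real $u_1$ changes $\int_\gamma J\,dz$ by $\int_{u_0}^{u_1}(J_1-J)\,dz$, which does not vanish identically.

(b) In particular, (\ref{condJ}) holds for the log-rank (Savage) function $-\log(1-u)$ and for $u^\theta$ with $\theta\notin\Z$. It also holds for $\Phi^{-1}$ (Fisher--Yates and van der Waerden scores) and $(\Phi^{-1})^2$ (Capon and Klotz scores). To see this, use Picard's theorem to find a real $x_0$ and a complex $x_1\ne\pm x_0$ with $\Phi(x_1)=\Phi(x_0)$. As $\Phi'$ has no zeros, $\Phi$ maps the segment $[x_0,x_1]$ to a closed path along which $\Phi^{-1}$ changes from $x_0$ to $x_1$. The log-rank, normal and Klotz scores have bounded moments of every order.

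(c) The requirement on the $b_i$ in (\ref{condb}) follows by H\"older's inequality from that of van Zwet [(2.13) in \citet{Sch89}]. It covers two samples of comparable sizes. On the scores we ask more than van Zwet does, and some additional assumption is unavoidable. If $J$ is a polynomial, a two-sample statistic is a function of finitely many power sums of the ranks. It then has only $n^{O(1)}$ values, and expansions of all orders are impossible. Entire score functions are not covered by our results.

(d) For the distance $\|\FA-e_{m,A}\|$ we have not determined the best exponent. By (\ref{globC}) and the end of Section \ref{sec8} it lies between $1/3$ and $1/2$.
\end{rems}

In Sections \ref{sec3}--\ref{sec6}, $c$ and $C$ denote positive constants which depend only on the parameters in (\ref{condA}) and may change from line to line.

\section{Proof of the basic inequality}\label{sec3}

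The inequality in question is (\ref{basic}) below. It says that a signed sum of $L$ equally spaced translates of $g\in\mathscr G$ cannot be smaller than $e^{-C\sqrt L}$. We need two known facts.

The first is due to \citet{BE}, Section 3. There is an absolute constant $a_0$ such that every nonzero polynomial with coefficients in $\{-1,0,1\}$ has modulus at least $e^{-a_0/\theta}$ at some point of any arc of length $\theta<2\pi$ on the unit circle.

The second follows from the minimum modulus theorem [\citet{Lev}, Chapter I, Theorem 11]. There is an absolute constant $a_1$ such that, if $S$ is entire, $S(\xi_0)\ne0$ and $|S|\le Q|S(\xi_0)|$ on $|\xi-\xi_0|\le8eR$, then $|S|\ge Q^{-a_1}|S(\xi_0)|$ on some circle with centre $\xi_0$ and radius in $[2R,4R]$.

\begin{lemma}\label{lemG}
There are constants $0<w\le\rho/100$ and $C$ with the following property. Let $g\in\mathscr G$, $L\ge1$ and $w/2\le Lh\le w$. Let $v_0,\dots,v_{L-1}\in\{-1,0,1\}$ be not all zero, and put
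\[
G(z)=\sum_{i<L}v_i\,g(z+ih).
\]
Then $\max\{|G(z)|:|z-u_0|\le\rho/10\}\ge e^{-C\sqrt L}$.
\end{lemma}

\begin{proof}
Translate the variable so that $u_0=0$, and let $\ell$ be the length of $\gamma$. The functions $G_r(z)=\sum_iv_ig_r(z+ih)$ continue $G$ along $\gamma$ and are bounded by $BL$ on $|z-\gamma(r)|\le3\rho/4$. Put
\[
\Omega=\sup\{|G_r(z)|:0\le r\le1,\ |z-\gamma(r)|\le\rho/2\}.
\]
Apply the three circles theorem, with radii $\rho/10$, $\rho/2$ and $3\rho/4$, at successive points of $\gamma$ which are at most $\rho/4$ apart in arc length. This gives
\[
\frac{\Omega}{BL}\le\Bigl(\frac1{BL}\max_{|z|\le\rho/10}|G(z)|\Bigr)^{c}.
\]
So it is enough to prove $\Omega\ge e^{-C\sqrt L}$.

Let $R=\sqrt L/w$ and $S(\xi)=\sum_iv_i(e^{h\xi})^i$. Then $|S(\xi)|\le Le^{w|\xi|}$. When $\xi$ runs through $[-\ii R,\ii R]$, the point $e^{h\xi}$ describes an arc of length between $L^{-1/2}$ and $2$. Hence $|S(\xi_0)|\ge e^{-a_0\sqrt L}$ for some $\xi_0$ in this segment. The second fact now provides a circle $\mathscr C$ with centre $\xi_0$ which encloses $0$ and on which
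\begin{equation}\label{circle}
R\le|\xi|\le5R,\qquad|S(\xi)|\ge e^{-a_2\sqrt L}.
\end{equation}
The constant $a_2$ is absolute; in particular, it does not depend on $w$.

Put $\omega=g_1-g_0$ and $\tilde g(\xi)=\int_\gamma g(z)e^{-\xi z}dz$. For $0\le y\le w$, the derivative of $\int_\gamma g(z+y)e^{-\xi(z+y)}dz$ with respect to $y$ is $\omega(y)e^{-\xi y}$. Therefore
\[
\int_\gamma g(z+y)e^{-\xi z}dz=e^{\xi y}\tilde g(\xi)+\int_0^y\omega(z)e^{\xi(y-z)}dz .
\]
Integrate the last term by parts $l=\lfloor\rho R/(2e)\rfloor$ times, put $y=ih$, and sum with the weights $v_i$. The result is
\begin{equation}\label{ident}
\begin{aligned}
S(\xi)\Bigl\{\tilde g(\xi)+\sum_{k<l}\frac{\omega^{(k)}(0)}{\xi^{k+1}}\Bigr\}
={}&\int_\gamma G(z)e^{-\xi z}dz+\sum_{k<l}\frac{(G_1-G_0)^{(k)}(0)}{\xi^{k+1}}\\
&-\xi^{-l}\sum_iv_i\int_0^{ih}\omega^{(l)}(z)e^{\xi(ih-z)}dz .
\end{aligned}
\end{equation}
For $k\le l$ we have $k!\,(2/(\rho R))^k\le e^{-k}$. By Cauchy's estimates on discs of radius $\rho/2$, the right-hand side of (\ref{ident}) is therefore bounded on $\mathscr C$ by
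\[
(\ell e^{5\ell R}+4)\,\Omega+2BLe^{5\sqrt L-l}.
\]
Now divide (\ref{ident}) by $2\pi\ii\,\xi^{p+1}S(\xi)$ and integrate over $\mathscr C$. On the left only $\tilde g^{(p)}(0)/p!$ remains, and $|\tilde g^{(p)}(0)|\ge1/B$ by (\ref{period}). With (\ref{circle}) we get
\[
\frac1{p!\,B}\le4e^{a_2\sqrt L}(\ell e^{5\ell R}+4)\,\Omega+8BL\exp\Bigl\{1+\Bigl(a_2+5-\frac{\rho}{2ew}\Bigr)\sqrt L\Bigr\}.
\]
Fix $w$ so small that the last term is at most $1/(2\,p!\,B)$ for all $L\ge1$. Then $\Omega\ge e^{-C\sqrt L}$.
\end{proof}

We keep this $w$ from now on. A progression $z_j=z_0+j\beta$, $0\le j<5N$, is called \emph{admissible} if it lies in $I_0$ and
\[
\rho/100\le N\beta\le\rho/50 .
\]

\begin{lemma}\label{lemgrid}
There are constants $N_0$ and $C$ such that, for $G$ as in Lemma \ref{lemG}, $N\ge\max\{L,N_0\}$ and every admissible progression,
\begin{equation}\label{basic}
\Bigl(\frac1N\sum_{j<N}G(z_j)^2\Bigr)^{1/2}\ge e^{-C\sqrt L}.
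\end{equation}
\end{lemma}

\begin{proof}
Denote the left-hand side by $\zeta$. Let $k=\lceil C'\sqrt L\,\rceil$, with $C'$ to be chosen; then $k\le N$ if $N_0$ is large. Put $b=\lfloor N/k\rfloor\ge N/(2k)$. The $b$ sets $\{z_{a+ib}:0\le i<k\}$, $0\le a<b$, are disjoint, so $|G|\le\sqrt{2k}\,\zeta$ on one of them. Interpolate $G$ at these $k$ nodes.

The nodes are at least $\rho/(200k)$ apart. On $|z-u_0|\le\rho/10$ the $i$th Lagrange polynomial is thus bounded by $(40k)^{k-1}/(i!\,(k-1-i)!)\le(80e)^k$. Hermite's remainder formula, with the contour $|z-u_0|=\rho/2$, bounds the interpolation error on the same disc by $2BL\,2^{-k}$. Lemma \ref{lemG} gives
\[
e^{-C\sqrt L}\le k(80e)^k\sqrt{2k}\,\zeta+2BL\,2^{-k}.
\]
For $C'$ large, the last term is at most half of the left-hand side, and (\ref{basic}) follows.
\end{proof}

\section{Proof of the lattice estimate}\label{sec4}

Fix $g\in\mathscr G$ and an admissible progression with $N$ large. Let $s$ be the power of two with $w/4<s\beta\le w/2$. Then $cN\le s\le N/2$. Define $x\in\R^{4N}$ by
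\begin{equation}\label{defx}
x_j=N^{-1/2}\bigl(g(z_{j+s})-g(z_j)\bigr),\qquad0\le j<4N .
\end{equation}
Let $|\cdot|$ denote the Euclidean norm. By Lemma \ref{lemgrid} with $L=2$ and $h=s\beta$,
\begin{equation}\label{normx}
c\le|x|\le4B .
\end{equation}
For $T\ge1$ consider the positive definite quadratic form
\[
q(y)=\min_{t\in\R}\bigl\{|y-tx|^2+t^2/T^2\bigr\},\qquad y\in\R^{4N}.
\]
The minimizer $t(y)$ is linear in $y$. With $\eta(y)=y-t(y)x$ we have
\begin{equation}\label{qform}
q(y)=|\eta(y)|^2+t(y)^2/T^2 .
\end{equation}
For a sublattice $\Lambda\subset\Z^{4N}$, let $\Lambda_\R$ be its real span and $\detq\Lambda$ its covolume in $\Lambda_\R$ with respect to $q$. We put $\detq\{0\}=1$.

\begin{proposition}\label{prop}
There are positive constants $N_1$, $c_0$ and $\mu_0$ such that, for $N\ge N_1$ and $1\le T\le\exp(c_0\sqrt N)$, every sublattice $\Lambda\subset\Z^{4N}$ satisfies
\[
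\detq\Lambda\ge\mu_0^{\operatorname{rank}\Lambda}.
\]
\end{proposition}

\begin{proof}
For each rank $r$, the squared determinants are values of a positive definite form on the lattice $\bigwedge^r\Z^{4N}$. Hence some $\Lambda\ne\{0\}$ minimizes
\[
\mu=(\detq\Lambda)^{1/\operatorname{rank}\Lambda}.
\]
[This $\Lambda$ is semistable in the sense of \citet{Gra}.] We have to bound $\mu$ from below and may suppose that $\mu\le1/12$.

Let $0<\delta\le1/e$ be a constant, to be fixed in Step 4, and put
\begin{gather*}
\tau=\max\{|t(y)|:y\in\Lambda_\R,\ q(y)\le1\},\\
X=\log(e+4B\tau),\qquad k=\Bigl\lceil\frac X{\log(1/\delta)}\Bigr\rceil,\qquad Z=kX .
\end{gather*}
Then
\begin{equation}\label{Zb}
1\le Z\le\frac{X^2}{\log(1/\delta)}+X .
\end{equation}
By (\ref{qform}), $\tau\le T$. Once $\delta$ is given, we can therefore choose $c_0$ and $N_1$ so that
\begin{equation}\label{Zsmall}
8Z\le\min\{s,\delta N\}.
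\end{equation}

\emph{Step 1: the shifts of $\Lambda$ span a small space.} Let $l_0=\lfloor Z\rfloor+1$. For $0\le l\le l_0$ define
\[
W_ly=(y_l,\dots,y_{l+2N-1})\in\R^{2N},\qquad V_l=\sum_{i<l}W_i\Lambda_\R ,
\]
with $V_0=\{0\}$. Put $r_l=\dim V_{l+1}-\dim V_l$ for $l<l_0$, and $\nu=\dim V_{l_0}$.

For $l<l_0$ the lattice $\Lambda_l=\{y\in\Lambda:W_ly\in V_l\}$ is primitive in $\Lambda$. Since $V_l$ is a rational subspace, its corank is $r_l$. Complete a basis of $\Lambda_l$ to a basis of $\Lambda$ by vectors $y_{l,1},\dots,y_{l,r_l}$. Let $Y$ be the $\nu\times2N$ integer matrix with rows $W_ly_{l,a}$. Its rows form a basis of $V_{l_0}$, so the volume which they span satisfies
\[
\Delta=\det(YY^{\mathsf T})^{1/2}\ge1 .
\]
(If $\nu=0$, put $\Delta=1$.)

Let $U_l$ be the $q$-orthogonal complement of $\Lambda_l$ in $\Lambda_\R$. Replacing $y_{l,a}$ by its projection on $U_l$ changes the corresponding row by an element of $V_l$, that is, by a combination of earlier rows. This leaves $\Delta$ unchanged. The projections span in $U_l$ a parallelepiped of $q$-volume $\detq\Lambda/\detq\Lambda_l$, which is at most $\mu^{r_l}$ by the minimality of $\mu$. If $(u_{l,a})_a$ is a $q$-orthonormal basis of $U_l$, it follows that
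\begin{equation}\label{wedge}
\Delta\le\mu^\nu\Bigl|\bigwedge_{l,a}W_lu_{l,a}\Bigr| .
\end{equation}

The function $f(z)=g(z+s\beta)-g(z)$ is holomorphic and bounded by $2B$ on the disc of radius $\rho/2$ about each $z_j$. Let $E\subset\R^{2N}$ be the span of the $k$ vectors $(f^{(i)}(z_j))_{j<2N}$, $0\le i<k$. For $l<l_0$ we have $l\beta\le\delta\rho/50$ by (\ref{Zsmall}), so Taylor's theorem gives $\dist(W_lx,E)\le4B\delta^k$. Now let $u\in\Lambda_\R$ and $q(u)=1$. Since $W_lu=W_l\eta(u)+t(u)W_lx$,
\[
|W_lu|\le1+4B\tau\le e^X,\qquad\dist(W_lu,E)\le1+4B\tau\delta^k\le2 .
\]
Split each factor in (\ref{wedge}) into its components in $E$ and $E^\perp$ and expand. There are $2^\nu$ terms, and those with more than $k$ factors from $E$ vanish. Hence $\Delta\le(4\mu)^\nu e^{kX}$, and so
\begin{equation}\label{height}
3^\nu\Delta\le e^Z .
\end{equation}
In particular $\nu\le Z<l_0$. Thus $r_l=0$ for some $l<l_0$.

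\emph{Step 2: a short relation.} Let $L$ be the power of two with $4Z\le L<8Z$. By (\ref{Zsmall}), $L$ divides $s$. We claim that there are $v_0,\dots,v_{L-1}\in\{-1,0,1\}$, not all zero, such that
\begin{equation}\label{rel}
\Psi_y(a):=\sum_{i<L}v_i\,y_{a+is/L}=0\qquad\text{for all $y\in\Lambda_\R$ and $0\le a<l_0$.}
\end{equation}
This is trivial if $\nu=0$. Otherwise let $\Sigma\subset\Z^\nu$ be the set of subset sums of the $L$ columns of $Y$ with indices $is/L$, $0\le i<L$. It suffices to show that $\#\Sigma<2^L$, for then two different subsets have the same sum.

Let $\Pi$ be the half-open parallelepiped spanned by $\nu$ independent columns of $Y$. Every point of $\R^\nu$ lies in exactly $\operatorname{vol}\Pi$ integer translates of $\Pi$. Therefore $\#\Sigma\le\operatorname{vol}(\Sigma+\Pi)$. The set $\Sigma+\Pi$ lies in a zonotope generated by $L+\nu$ columns of $Y$, possibly with repetitions. The volume of this zonotope is the sum of the absolute determinants of all choices of $\nu$ generators, and each of these is at most $\Delta$ by the Cauchy--Binet formula. With (\ref{height}) we obtain
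\[
\#\Sigma\le\binom{L+\nu}{\nu}\Delta\le(3/2)^L\,3^\nu\Delta\le(3/2)^Le^{L/4}<2^L .
\]

\emph{Step 3: the relation persists.} Take $l<l_0$ with $r_l=0$. For each $y\in\Lambda_\R$ there are $y^{(0)},\dots,y^{(l-1)}\in\Lambda_\R$ with $W_ly=\sum_{i<l}W_iy^{(i)}$. As $s\le N$, this implies
\[
\Psi_y(l+a)=\sum_{i<l}\Psi_{y^{(i)}}(i+a),\qquad0\le a<N .
\]
Starting from (\ref{rel}), induction on the argument, for all $y$ simultaneously, shows that
\begin{equation}\label{rel2}
\Psi_y(a)=0\qquad\text{for all $y\in\Lambda_\R$ and $0\le a<N$.}
\end{equation}

\emph{Step 4: conclusion.} Choose $y\in\Lambda_\R$ with $q(y)\le1$ and $t(y)=\tau$. By (\ref{rel2}), $\tau\Psi_x(a)=-\Psi_{\eta(y)}(a)$ for $a<N$. Hence
\[
\tau\Bigl(\sum_{a<N}\Psi_x(a)^2\Bigr)^{1/2}\le L\,|\eta(y)|\le L .
\]
On the other hand, with $h=s\beta/L$,
\[
\Psi_x(a)=N^{-1/2}\sum_{i<L}v_i\bigl\{g(z_a+(i+L)h)-g(z_a+ih)\bigr\}.
\]
This sum has $2L\le N$ coefficients in $\{-1,0,1\}$, not all zero, and $w/2<2Lh\le w$. So (\ref{basic}) applies and gives $\tau\le Le^{C\sqrt L}$. Since $L<8Z$, we get
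\[
X\le C_0\sqrt Z
\]
with a constant $C_0\ge1$ that does not depend on $\delta$. Fix $\delta=\exp(-2C_0^2)$. Then (\ref{Zb}) yields $X^2\le X^2/2+C_0^2X$, that is, $X\le2C_0^2$.

Finally, $|y|\le(1+4B\tau)q(y)^{1/2}\le e^Xq(y)^{1/2}$ on $\Lambda_\R$. The Euclidean covolume of $\Lambda$ is therefore at most $(e^X\mu)^{\operatorname{rank}\Lambda}$. It is at least $1$ because $\Lambda\subset\Z^{4N}$. Hence $\mu\ge\exp(-2C_0^2)$.
\end{proof}

The reverse Minkowski theorem [\citet{RSD}, Theorem 1.2] reads as follows. If all sublattices of a lattice $\mathscr L\subset\R^d$ have determinant at least $1$, then
\begin{equation}\label{RM}
\sum_{y\in\mathscr L}\exp\bigl(-100\pi(\log d+2)^2|y|^2\bigr)\le3/2 .
\end{equation}

\begin{lemma}\label{lemint}
There are constants $C_2,c,C$ such that, for $N$ and $T$ as in Proposition \ref{prop}, $\lambda\ge C_2\log^2N$ and $t_0\ge0$,
\[
\int_{t_0\le|t|\le T}\exp\bigl\{-\lambda\dist(\lambda^{-1/2}tx,\Z^{4N})^2\bigr\}\,dt\le C\bigl(e^{-ct_0^2}+e^{-c\lambda}\bigr).
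\]
\end{lemma}

\begin{proof}
The integrand is at most $\sum_{y\in\Z^{4N}}\exp(-\lambda|y-\lambda^{-1/2}tx|^2)$. By (\ref{normx}), the term $y=0$ contributes at most $Ce^{-ct_0^2}$. For $|t|\le T$, completing the square gives
\[
\lambda|y-\lambda^{-1/2}tx|^2+1\ge\lambda|y-\lambda^{-1/2}tx|^2+t^2/T^2\ge\lambda q(y)+|x|^2\bigl(t-\sqrt\lambda\,t(y)\bigr)^2 .
\]
So the other terms contribute at most $C\sum_{y\ne0}e^{-\lambda q(y)}$. By Proposition \ref{prop}, $q(y)\ge\mu_0^2$ for $y\ne0$, and (\ref{RM}) applies to $\Z^{4N}$ with the form $q/\mu_0^2$. For $C_2$ large it follows that
\[
\sum_{y\ne0}e^{-\lambda q(y)}\le e^{-\lambda\mu_0^2/2}\sum_{y\ne0}e^{-\lambda q(y)/2}\le e^{-\lambda\mu_0^2/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thA}}\label{sec5}

Write $\langle u\rangle$ for the distance from $u$ to $\Z$. Lemma 4.2 of \citet{Roos} states that
\[
|\varphi_A(t)|\le\Bigl(\frac1{n^2(n-1)^2}\sum_{i\ne k}\sum_{j\ne l}\cos^2\frac{t(\hat a_{ij}-\hat a_{kj}-\hat a_{il}+\hat a_{kl})}2\Bigr)^{\lfloor n/2\rfloor/2}.
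\]
Put
\[
\theta=\frac t{2\pi\sqrt n},\qquad r^{ik}_j=\sqrt n\,(\hat a_{ij}-\hat a_{kj}),\qquad
\Gamma_{ik}=\min_{u\in\R}\sum_j\langle\theta r^{ik}_j-u\rangle^2 .
\]
Since $\cos^2\pi u\le1-4\langle u\rangle^2$, we obtain
\begin{equation}\label{roos}
|\varphi_A(t)|\le\exp\Bigl(-\frac1{2n^2}\sum_{i,k}\Gamma_{ik}\Bigr).
\end{equation}

Let $T=e^K$ and
\[
N=\bigl\lceil\max\{N_1,K^2/c_0^2\}\bigr\rceil,\qquad H=\Bigl\lfloor\frac{\rho(n+1)}{50N}\Bigr\rfloor,\qquad\lambda=\frac{\alpha H}{16}.
\]
If $c_1$ is small, then $H\ge1$, $N\le n$, $T\le e^{\sqrt n}$ and
\begin{equation}\label{lam}
\lambda\ge cn/K^2\ge C_2\log^2N .
\end{equation}
Let $j_0$ be the least integer with $j_0/(n+1)\in I_0$. The $H$ progressions
\[
\frac{j_0+a+Hj}{n+1},\quad0\le j<5N,\qquad a=0,\dots,H-1,
\]
are disjoint and admissible. For a pair $(i,k)$ as in (\ref{condA}), let $x^{ika}$ be the vector (\ref{defx}) formed with $g^{ik}$ and the $a$th progression.

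Each index occurs at most twice in the following sum, so
\[
\sum_{a<H}\sum_{j<4N}\bigl\langle\theta\bigl(r^{ik}_{j_0+a+H(j+s)}-r^{ik}_{j_0+a+Hj}\bigr)\bigr\rangle^2\le4\Gamma_{ik}.
\]
By (\ref{condA}), the difference in parentheses is within $2e^{-\sqrt n}$ of $\sqrt N\,x_j^{ika}$. Hence for $|t|\le T$,
\[
\sum_{a<H}\dist(\theta\sqrt N\,x^{ika},\Z^{4N})^2\le8\Gamma_{ik}+8n\theta^2e^{-2\sqrt n}\le8\Gamma_{ik}+1 .
\]
Let $\operatorname{Av}$ denote the average over $a<H$ and over the pairs $(i,k)$ in (\ref{condA}). From (\ref{roos}) and Jensen's inequality,
\begin{align*}
|\varphi_A(t)|&\le2\exp\bigl\{-\lambda\operatorname{Av}\dist(\theta\sqrt N\,x^{ika},\Z^{4N})^2\bigr\}\\
&\le2\operatorname{Av}\exp\bigl\{-\lambda\dist(\theta\sqrt N\,x^{ika},\Z^{4N})^2\bigr\}.
\end{align*}
Substitute $t'=\theta\sqrt{N\lambda}$. The ratio $t'/t=(N\lambda/n)^{1/2}/(2\pi)$ lies between $c$ and $1$. Lemma \ref{lemint} and (\ref{lam}) now give (\ref{four}).\qed

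\section{Proof of Theorem \ref{thB}}\label{sec6}

We first bound the cumulants, by the standard passage from a zero-free disc to Taylor coefficients.

\begin{lemma}\label{lemcum}
For every $A$ with $\sigma_A>0$ and all $r\ge3$, we have $|\kappa_r|\le r!\,(24M_A)^{r-2}$.
\end{lemma}

\begin{proof}
We have $Ee^{z\TA}=\operatorname{per}(e^{z\hat a_{ij}})/n!$. By \citet{Bar}, Theorem 1.3, a permanent is nonzero if all entries are within $0.195$ of $1$. So $\log Ee^{z\TA}$ is holomorphic on $|z|\le R=1/(6M_A)$.

\citet{CLL} proved that the modulus of a permanent is at most $n!\,n^{-n/2}$ times the product of the Euclidean norms of the rows. We use this together with $\sum_j\hat a_{ij}=0$ and $e^y\le1+y+y^2$ for $|y|\le1$. For $|z|\le R$ we get
\[
|Ee^{z\TA}|\le\prod_i\Bigl(1+\frac{4R^2}n\sum_j\hat a_{ij}^2\Bigr)^{1/2}\le e^{2R^2}.
\]
The Borel--Carath\'eodory inequality for Taylor coefficients gives $|\kappa_r|/r!\le4R^{2-r}$.
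\end{proof}

Put $\Delta=1/(120M_A)$ and take $u=\ii t$ in (\ref{Pnu}). For $|zt|\le\Delta$ the exponent there has modulus at most $t^2\sum_{r\ge3}5^{2-r}=t^2/4$. Cauchy's estimate in $z$ yields
\begin{equation}\label{Pb}
e^{-t^2/2}|P_\nu(\ii t)|\le e^{-t^2/4}(|t|/\Delta)^\nu,\qquad t\in\R .
\end{equation}
For $|t|\le\Delta/2$ we have $\varphi_A(t)=e^{-t^2/2}\sum_{\nu\ge0}P_\nu(\ii t)$, and we sum (\ref{Pb}) over $\nu>m$. For $|t|>\Delta/2$ we sum it over $\nu\le m$. This gives, for all $t$,
\[
|\varphi_A(t)-\hat e_{m,A}(t)|\le2e^{-t^2/4}(2|t|/\Delta)^{m+1}+|\varphi_A(t)|\,1_{\{|t|>\Delta/2\}} .
\]
In the same way, $|\hat e_{m,A}(t)|\le2e^{-t^2/4}\{1+(2|t|/\Delta)^{m+1}\}$.

The quantities
\[
\int e^{-t^2/4}(|t|^m+|t|^{m+1})\,dt\qquad\text{and}\qquad\sup_{\Delta>0}\Delta^{m+1}e^{-c\Delta^2}
\]
are at most $(C\sqrt{m+1})^{m+1}$. If $C_1\ge240$, then $\varepsilon_m\le1$ implies $\Delta\ge2$. Let $T=e^K$ and apply Theorem \ref{thA} with $t_0=\Delta/2$. For $C_1$ large we obtain
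\begin{equation}\label{L1}
\int_{-T}^T|\varphi_A-\hat e_{m,A}|\Bigl(1+\frac1{|t|}\Bigr)dt\le\varepsilon_m+Ce^{-cn/K^2},\qquad\|e'_{m,A}\|\le C .
\end{equation}

Esseen's inequality [\citet{Fel}, Section XVI.3] reads
\[
\|\FA-e_{m,A}\|\le\frac1\pi\int_{-T}^T|\varphi_A-\hat e_{m,A}|\,\frac{dt}{|t|}+\frac{24\,\|e'_{m,A}\|}{\pi T}.
\]
With $K=n^{1/3}$ it gives (\ref{glob}).

For (\ref{loc}) we use Selberg's functions [see \citet{Vaa}]. These are continuous integrable functions $h_-\le1_I\le h_+$ with $\int|h_\pm-1_I|\,dx=2\pi/T$ whose Fourier transforms vanish outside $[-T,T]$. The transforms are bounded by $|I|+2\pi/T$. By Parseval's identity,
\[
\Bigl|Eh_\pm(\TA)-\int_Ie'_{m,A}\,dx\Bigr|\le\frac{|I|+2\pi/T}{2\pi}\int_{-T}^T|\varphi_A-\hat e_{m,A}|\,dt+\frac{2\pi}T\|e'_{m,A}\| .
\]
Since $P(\TA\in I)$ lies between $Eh_-(\TA)$ and $Eh_+(\TA)$, (\ref{loc}) follows from (\ref{L1}).\qed

\section{Proof of Theorem \ref{thC}}\label{sec7}

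In this section constants depend on $J$ and $D$, and $n$ is large. Let $u_0,\gamma,p$ be as in (\ref{condJ}). By compactness there are $\rho$ and $B_0$ such that all elements of the continuation of $J$ along $\gamma$ are holomorphic and bounded by $B_0$ on discs of radius $3\rho$. We may also suppose that the first element equals $J$ on $(u_0-3\rho,u_0+3\rho)\subset(0,1)$.

\begin{lemma}\label{lemex}
There are functions $J_n$, real for real arguments near $u_0$, which can be continued along $\gamma$ on discs of radius $\rho$, converge to $J$ uniformly on these discs, and satisfy
\[
\bigl|d_j-J_n\bigl(\tfrac j{n+1}\bigr)\bigr|\le e^{-2\sqrt n}\qquad\text{whenever }\tfrac j{n+1}\in I_0 .
\]
\end{lemma}

\begin{proof}
For approximate scores take $J_n=J$. For exact scores let $z=j/(n+1)$, $U=U_{j:n}$ and $\mu_l(z)=E(U-z)^l$. Integration by parts gives $E[U(1-U)f'(U)]=(n+1)E[(U-z)f(U)]$ for polynomials $f$. Hence $\mu_0=1$, $\mu_1=0$ and
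\[
(n+1+l)\,\mu_{l+1}(z)=l\bigl\{z(1-z)\mu_{l-1}(z)+(1-2z)\mu_l(z)\bigr\}.
\]
This recursion defines $\mu_l$ as a polynomial in a complex variable $z$. Let $k=2\lceil\sqrt n\,\rceil$. By induction, for $z$ within distance $\rho$ of $\gamma$,
\begin{equation}\label{mom}
|\mu_l(z)|\le\bigl(C\sqrt{k/n}\,\bigr)^l,\qquad0\le l\le k .
\end{equation}
Define
\[
J_n(z)=\sum_{l<k}J^{(l)}(z)\mu_l(z)/l!\,.
\]
This function continues along $\gamma$ together with $J$. On the discs of radius $\rho$ we have $|J^{(l)}|/l!\le B_0(2\rho)^{-l}$, so $|J_n-J|\le Cn^{-1/4}$ there.

For $z=j/(n+1)\in I_0$ and all $u\in(0,1)$, the same bound on the derivatives gives
\[
\Bigl|J(u)-\sum_{l<k}\frac{J^{(l)}(z)}{l!}(u-z)^l\Bigr|\le2B_0\Bigl(\frac{u-z}\rho\Bigr)^k+|J(u)|\,1_{\{|u-z|>\rho\}} .
\]
The density of $U$ at $u$ is $n$ times the probability that a binomial $(n-1,u)$ variable equals $j-1$. By Hoeffding's inequality it is at most $ne^{-cn}$ for $|u-z|>\rho$. Taking expectations and using (\ref{mom}), we find
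\[
|d_j-J_n(z)|\le2B_0(Cn^{-1/4})^k+ne^{-cn}\int_0^1|J|\,du\le e^{-2\sqrt n}.\qedhere
\]
\end{proof}

We now verify (\ref{condA}). By (\ref{condJ}), $J$ is not constant on $I_0$. So Lemma \ref{lemex} and (\ref{condb}) show that $|\bar d|\le\sqrt D$ and
\[
cn\le\sigma_A^2=\frac n{n-1}\sum_j(d_j-\bar d)^2\le Cn .
\]
Let $\zeta=|b_i-b_k|$, with $(i,k)$ uniformly distributed. Then $E\zeta\ge1/D$ and $E\zeta^2=2$. The ranges $\zeta<1/(4D)$ and $\zeta>8D$ each contribute at most $1/(4D)$ to $E\zeta$. Hence at least $n^2/(16D^2)$ pairs satisfy $1/(4D)\le|b_i-b_k|\le8D$. For these pairs put
\[
g^{ik}=\sqrt n\,\sigma_A^{-1}(b_i-b_k)(J_n-\bar d\,).
\]
The modulus of the scalar factor lies between $c$ and $C$. The constant $\bar d$ does not contribute to the integral in (\ref{period}), because $\gamma$ is closed. As $\hat a_{ij}=(b_i-\bar b)(d_j-\bar d)/\sigma_A$, Lemma \ref{lemex} gives (\ref{condA}) with a suitable $B$.

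For part (b), choose $c_3$ so small that $C_1\sqrt{m+1}\,n^{-1/6}\le1/e$. Then $\varepsilon_m\le\exp(-c_3n^{1/3})$, and (\ref{globC}) follows from (\ref{glob}).

Part (a) needs the usual order of magnitude of a fixed cumulant. We include a short proof.

\begin{lemma}\label{lemfix}
Under the assumptions of Theorem \ref{thC}(a), $\kappa_r=O(n^{1-r/2})$ for $3\le r\le2m+3$.
\end{lemma}

\begin{proof}
For a partition $\lambda=(\lambda_1,\lambda_2,\dots)$ of $r$ put $p_\lambda(b)=\prod_a(n^{-1}\sum_ib_i^{\lambda_a})$. The $r$th cumulant of $\sum_ib_id_{\pi(i)}$ is a polynomial which is symmetric and homogeneous of degree $r$ in $b$, and likewise in $d$. Hence it equals
\begin{equation}\label{sym}
\sum_{\lambda,\lambda'}c_{\lambda\lambda'}(n)\,p_\lambda(b)\,p_{\lambda'}(d).
\end{equation}
If all $|b_i|,|d_j|\le1$, then $\sigma_A^2\le2n$ and $\sigma_AM_A\le4$. By Lemma \ref{lemcum}, (\ref{sym}) is then $O(n)$, uniformly in $b$ and $d$; this is trivial when $\sigma_A=0$.

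The $p_\lambda$ are distinct monomials in the first $r$ moments of a distribution. The moment vectors of distributions on $[-1,1]$ form a set with interior points. So there are distributions $Q_{\lambda'}$ on $[-1,1]$ for which the square matrix $(p_\lambda(Q_{\lambda'}))$ is invertible. If we approximate them by empirical distributions of $n$ points, the inverse stays bounded for large $n$. Inserting these points for $b$ and $d$ in (\ref{sym}) shows that $c_{\lambda\lambda'}(n)=O(n)$.

Now apply (\ref{sym}) to the given $b_i-\bar b$ and $d_j$, whose moments are bounded, and divide by $\sigma_A^r$.
\end{proof}

The moment assumption in (a) implies $M_A=O(n^{-1/4})$, and hence $\varepsilon_{2m+1}=O(n^{-(m+1)/2})$. By Lemma \ref{lemfix}, the coefficients of $P_\nu$ are $O(n^{-\nu/2})$ for $\nu\le2m+1$. Thus $e_{2m+1,A}-e_{m,A}$ and its derivative are uniformly $O(n^{-(m+1)/2})$.

Apply Theorem \ref{thB} with order $2m+1$ and $K=c_1\sqrt n/\log n$, and put $c_2=c_1/2$. Then $e^{-cn/K^2}$ is smaller than every power of $1/n$, and $e^{-K}\le|I|e^{-K/2}$ for the intervals in (\ref{locC}). This proves (a).\qed

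\section{Proof of Theorem \ref{thD}}\label{sec8}

We use polynomials of a kind known from approximate inclusion--exclusion and from query complexity [\citet{KLS}; \citet{BCWZ}]. In the next two lemmas the constants are absolute and $n$ is large.

\begin{lemma}\label{lemQ}
There is a real polynomial $Q$ of degree at most $C\sqrt{n\log n}$ with $Q(0)=1$, $|Q|\le1$ on $[0,n]$, and $|Q(i)|\le n^{-3}$ for $i=1,\dots,n$.
\end{lemma}

\begin{proof}
Let $\mathsf T_k$ be the Chebyshev polynomials, $l=\lceil\log n\rceil$ and $k=\lceil2\sqrt{nl}\,\rceil$. For $1\le i\le l$ put $k_i=\lceil\sqrt{n/i}\,\rceil$ and $h_i=\{1-\cos(\pi/(2k_i))\}/i$, so that $h_i\le2/n$. Define
\[
Q(y)=\frac{\mathsf T_k\bigl((n+l-2y)/(n-l)\bigr)}{\mathsf T_k\bigl((n+l)/(n-l)\bigr)}\prod_{i=1}^l\mathsf T_{k_i}(1-h_iy).
\]
Every factor equals $1$ at $0$ and is bounded by $1$ on $[0,n]$. The $i$th factor of the product vanishes at $i$. On $[l,n]$ the quotient has modulus at most $2\exp(-2k\sqrt{l/n})\le n^{-3}$. The degree is $k+\sum_ik_i\le C\sqrt{nl}$.
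\end{proof}

Put $\delta_n=\exp(-\frac12\sqrt n\log n)$.

\begin{lemma}\label{lemadj}
For any real $r_1,\dots,r_n$ there is a real polynomial $f$ with $|f(z)|\le\delta_n^{1/2}$ for $|z|\le\log n$ and
\[
\dist\bigl(r_j+f\bigl(\tfrac j{n+1}\bigr),\,\delta_n\Z\bigr)\le\delta_nn^{-2},\qquad j=1,\dots,n .
\]
\end{lemma}

\begin{proof}
Since $Q(0)=1$, we can choose $\theta_1,\dots,\theta_n\in[0,1)$ successively so that $r_j/\delta_n+\sum_{i\le j}\theta_iQ(i-j)$ is an integer for every $j$. Let
\[
f(z)=\delta_n\sum_{i=1}^n\theta_i\,Q\bigl(i-(n+1)z\bigr).
\]
At $z=j/(n+1)$ the terms with $i>j$ contribute at most $\delta_nn^{-2}$. By Bernstein's bound for the growth of a polynomial away from an interval, we have for $|z|\le\log n$
\[
|f(z)|\le n\delta_n(C\log n)^{\deg Q}\le\delta_n^{1/2}.\qedhere
\]
\end{proof}

Choose large integers $n_1<n_2<\cdots$ with $\sum_{l>k}\delta_{n_l}^{1/2}\le\delta_{n_k}n_k^{-2}$ for all $k$. Define $f_k$ recursively by Lemma \ref{lemadj}, with $n=n_k$ and
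\[
r_j=(J_0+f_1+\dots+f_{k-1})\bigl(\tfrac j{n+1}\bigr).
\]
The series $f=\sum_kf_k$ converges uniformly on compact sets, so $f$ is entire.

For $n=n_k$, every approximate score of $J_0+f$ is within $2\delta_nn^{-2}$ of $\delta_n\Z$. If $b_i\in\{0,1\}$, then $T_A$ is always within $\delta_n/4$ of $\delta_n\Z$. Thus $\TA$ avoids a family of open intervals of length $\delta_n/(2\sigma_A)$ which recur with period $\delta_n/\sigma_A$. The function $J_0+f$ satisfies (\ref{condJ}) and so is not constant near $u_0$. Therefore $c\le\sigma_A\le C\sqrt n$, with constants depending on $J_0+f$. For large $k$ one of the intervals lies in $[-1,1]$, and its length exceeds $\delta_n^2=\exp(-\sqrt n\log n)$.\qed

\medskip
We close with the justification of Remark \ref{rem}(d). Take two samples of comparable sizes and $J_0=\Phi^{-1}$, and let $m$ be as in Theorem \ref{thC}(b). By (\ref{Pb}),
\[
\|e'_{m,A}-\Phi'\|\le\sum_{\nu=1}^m(C\sqrt\nu\,M_A)^\nu\longrightarrow0 .
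\]
On the interval $I$ of Theorem \ref{thD}, the function $e_{m,A}$ therefore increases by at least $c|I|$, while $\FA$ is constant in its interior. Hence $\|\FA-e_{m,A}\|\ge c\exp(-\sqrt n\log n)$ for infinitely many $n$.

\end{document}
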